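# Optimal Regret with a Separation Oracle in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent has regret $O(\sqrt T)$ and stores one vector. Online algorithms that replace projections with a separation oracle have so far paid either a factor $\kappa$ in regret, where $\kappa$ is the asphericity of the feasible set, or a factor $\sqrt d$ together with a $d\times d$ matrix. We show that neither price is necessary for smooth convex losses that are fixed in advance. Our randomized algorithm has expected regret $O(\sqrt T)+\mathrm{poly}(d,\kappa,\log T)$, with an absolute constant in front of $\sqrt T$. It stores $O(d)$ numbers and uses $\widetilde O(d)$ operations and $\widetilde O(1)$ oracle calls per round. We also prove that every deterministic algorithm with $o(d^2)$ bits of memory and $\widetilde O(1)$ calls per round has regret $\widetilde\Omega(\min\{\kappa,\sqrt d\}\sqrt T)$, even for linear losses and horizons exponential in $d$. The same bound holds for randomized algorithms when the adversary sees the current play.

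## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks a point of a convex set $\mathcal K\subset\mathbb R^d$ and then suffers a convex loss. Online Gradient Descent (Zinkevich, 2003) has optimal regret $O(\sqrt T)$, linear memory and, apart from one projection, linear time per round. The projection can dominate the cost. Projection-free methods aim to keep these three properties while accessing $\mathcal K$ through a cheaper oracle.

With a linear optimization oracle, the $O(T^{3/4})$ regret of Hazan and Kale (2012) cannot be improved in high dimension (Weibel et al., 2026; see also Sinha, 2026; Aggarwal, 2026). With a separation oracle, Mhammedi (2022) and Garber and Kretzu (2022) obtain $O(\kappa\sqrt T)$ in linear memory, where $\kappa$ is the ratio of the outer and inner radii of $\mathcal K$. Mhammedi (2024) moves $\kappa$ to a lower-order term and obtains $\widetilde O(\sqrt{dT}+\kappa d)$ with a second-order method. That paper ends with two questions. Can the dimension-free $O(\sqrt T)$ rate be reached with $\widetilde O(1)$ oracle calls per round? And can $\widetilde O(\sqrt{dT})$ be reached without a matrix?

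**Contributions.** We ask for both at once: the optimal leading term, with no matrix. The answer depends on the adversary.

- For smooth losses chosen obliviously, it is possible (Theorem 4.3). The expected regret is $O(\sqrt T)$ plus a term that is polylogarithmic in $T$. For linear losses that term is $\widetilde O(\kappa^3d^6)$.
- For deterministic algorithms, or against an adversary that sees the current play, it requires $\Omega(d^2)$ bits (Theorem 5.1). Below that threshold, the $O(\kappa\sqrt T)$ bound is optimal up to logarithmic factors whenever $\kappa\le\sqrt d$.

The lower bound rests on a delay: a learner with little memory needs many rounds to project a new gradient. The algorithm makes this delay harmless. It prepares two secret random points in advance and shifts weight between them as gradients arrive. In expectation, this reproduces the response of a projected step.

The additive term is a polynomial of high degree, so the algorithm establishes what is achievable and is not meant for practical use. We do not obtain the upper bound for nonsmooth losses.

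**Table 1.** Algorithms with $\widetilde O(1)$ separation calls per round. Lipschitz constant, smoothness and radius are normalized.

| Papers | Losses | Adversary | Regret | Memory |
|---|---|---|---|---|
| Mhammedi (2022); Garber and Kretzu (2022) | convex | sees the play | $O(\kappa\sqrt T)$ | $O(d)$ numbers |
| Mhammedi (2024) | convex | sees the play | $\widetilde O(\sqrt{dT}+\kappa d)$ | $O(d^2)$ numbers |
| **Theorem 4.3** | smooth convex | oblivious | $O(\sqrt T)+\mathrm{poly}(d,\kappa,\log T)$ | $O(d)$ numbers |
| **Theorem 5.1** | linear | sees the play | $\widetilde\Omega(\min\{\kappa,\sqrt d\}\sqrt T)$ | $o(d^2)$ bits |

**Related works.** We use the gauge reduction of Mhammedi (2022, 2024). Hazan and Minasyan (2020) also exploit smoothness and obliviousness, to get $O(T^{2/3})$ regret with linear optimization. Random walks were used for regret minimization by Narayanan and Rakhlin (2010), and Gibbs measures with a quadratic regularizer appear in private optimization (Gopi et al., 2022). Adding a parameter-free learner to another learner's predictions is due to Cutkosky (2019). Interleaving copies to absorb a delay is due to Weinberger and Ordentlich (2002).

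Our sampler is a variant of the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018), annealed as in Lovász and Vempala (2006). Its analysis follows the method of Dolbeault et al. (2015), which Andrieu et al. (2021) applied to such samplers; see also Lu and Wang (2022). We give a full proof because our subgradients are inexact.

Memory lower bounds for offline convex optimization are due to Marsden et al. (2022), Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026); Blanchard (2024) treats feasibility. Those results count the queries needed to solve one problem, whereas ours multiplies $\sqrt T$ after arbitrary preprocessing. We borrow the random null-space constraint of Marsden et al., the orthogonal adversary of Abernethy et al. (2008), and a counting argument in the spirit of cell sampling (Panigrahy et al., 2010). Peng and Rubinstein (2023) separate oblivious from adaptive adversaries in the memory needed for the experts problem.

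**Outline.** Section 2 fixes the setting. Section 3 presents the sampler, Section 4 the online algorithm, and Section 5 the lower bound. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Setup and Notation

In round $t$, the learner plays $w_t\in\mathcal K$ and observes $\nabla f_t(w_t)$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal K}\sum_{t=1}^T f_t(w).$$
A *separation oracle* either confirms that a point lies in $\mathcal K$ or returns a hyperplane separating it from $\mathcal K$. We write $\mathbb B(\rho)$ for the Euclidean ball of radius $\rho$ and assume $d\ge2$.

**Assumption 2.1.** The set $\mathcal K$ is closed and convex, and $\mathbb B(r)\subseteq\mathcal K\subseteq\mathbb B(R)$. We set $\kappa=R/r$.

**Assumption 2.2.** Each $f_t$ is convex. On $\mathcal K$, its gradient has norm at most $G$ and is $\beta$-Lipschitz.

An adversary is *oblivious* if it fixes $f_1,\dots,f_T$ in advance. It is *anticipating* if it may choose $f_t$ after seeing $w_t$. Upper bounds count real numbers and real operations, including draws of Gaussian and uniform variables. The letters $c,c_1,c_2,\dots$ denote absolute constants, and $c$ may change from line to line. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

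### 2.2 Gauge Distance and Projection

Let $\mathcal C$ be closed and convex with $o+\mathbb B(r_0)\subseteq\mathcal C\subseteq o+\mathbb B(R_0)$. Its *gauge distance* is
$$S_{\mathcal C}(u)=\big(\inf\{\lambda>0: u-o\in\lambda(\mathcal C-o)\}-1\big)_+ .$$
This function is convex and $1/r_0$-Lipschitz, and it vanishes exactly on $\mathcal C$. A vector $s$ is an *$\varepsilon$-subgradient* of $U$ at $u$ if $U(x)\ge U(u)+\langle s,x-u\rangle-\varepsilon$ for all $x$.

**Lemma 2.1** (Mhammedi, 2024, Lemma 2.2). *Given $u$ and $\varepsilon\in(0,1)$, bisection with $O(\log(2+\|u-o\|/(r_0\varepsilon)))$ separation calls returns a number $S\in[S_{\mathcal C}(u),S_{\mathcal C}(u)+\varepsilon]$ and an $\varepsilon$-subgradient $s$ of $S_{\mathcal C}$ at $u$ with $\|s\|\le1/r_0$.*

Define the *gauge projection* $y=o+(u-o)/(1+S)\in\mathcal C$. For $\|g\|\le1$, define the *surrogate* $\tilde g=g+\langle g,y-o\rangle_-\,s$. Then
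$$\|\tilde g\|\le1+R_0/r_0,\qquad \langle g,y-w\rangle\le\langle\tilde g,u-w\rangle+2\varepsilon R_0\quad\text{for all }w\in\mathcal C.\tag{1}$$
This is the reduction of Mhammedi (2024, Lemma 4.1). The second inequality holds for every $u$, because $u-y=S(y-o)$ and $\langle s,u-w\rangle\ge S-2\varepsilon$.

### 2.3 Log-Concave Measures

- **(F1)** Let $U$ be convex on a convex set, with minimum $0$, and let $Z(b)=\int e^{-bU}$. Then $Z(b')\le Z(b)\le(b'/b)^dZ(b')$ for $b\le b'$. (Contract the domain toward the minimizer.) In particular, $\mathbb Ee^{bU/2}\le2^d$ under the density proportional to $e^{-bU}$.
- **(F2)** A density proportional to $e^{-U}$ on a convex set, with $U$ being $1/\tau$-strongly convex, has covariance at most $\tau I$ (Brascamp and Lieb, 1976).
- **(F3)** A symmetric log-concave real variable $W$ satisfies $\mathbb EW^{2k}\le(2k)!\,(\mathbb EW^2/2)^k$ (Barlow et al., 1963).
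- **(F4)** A log-concave random vector $X$ has Poincaré constant at most $c\,\mathbb E\|X-x_0\|^2$ for every $x_0$ (Kannan et al., 1995; Bobkov, 1999).

## 3 Annealed Bouncy Sampling in Linear Memory

The online algorithm needs samples from a Gaussian tilted by a convex $L$-Lipschitz potential. A diffusive random walk takes order $L^2$ steps, which is too slow for our purpose. A particle with momentum takes order $L$ steps and stores only a position and a velocity.

### 3.1 Algorithm Description

Let $V$ be convex and $L$-Lipschitz on $\mathbb R^d$, with $L\ge1$. Let $\mathrm{Hub}(x)$ equal $\|x\|^2/2$ for $\|x\|\le4dL$, and $4dL\|x\|-(4dL)^2/2$ otherwise. The potential $U=\mathrm{Hub}+V$ is $\bar L$-Lipschitz with $\bar L=5dL$. Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt d$.

> **Algorithm 1 (sampler).** Parameters: accuracy $\zeta$ and noise level $\delta=\zeta/(c_3d^{3/2}\bar L)$.
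>
> 1. Set $b_0=\bar L^{-2}$ and $b_{j+1}=\min\{1,(1+\frac1{2d})b_j\}$, stopping at $b_J=1$.
> 2. Draw $x$ with density proportional to $\exp(-b_0(4d+1)L\|x\|)$.
> 3. For $b=b_0,\dots,b_J$, set $w=c_4\sqrt d/b$ and draw $v\sim\nu$. Move along $\dot x=v$ for time $c_5w\sqrt d\log(\bar L/\zeta)$, with two kinds of Poisson *steps*:
>    - At rate $\sqrt d/w$, redraw $v\sim\nu$.
>    - At rate $b\bar L\sqrt d$, obtain an $\varepsilon$-subgradient $g$ of $U$ at $x$. With probability $\langle g,v\rangle_+/(\bar L\sqrt d)$, reflect $v$ in the hyperplane $g^\perp$. In either case, then replace $v$ by $\sqrt d\,(v+\delta\xi)/\|v+\delta\xi\|$, with $\xi\sim N(0,I)$.
> 4. Return $x$.

The perturbation $\delta\xi$ masks the subgradient errors, which successive reflections could otherwise amplify.

### 3.2 Sampling Guarantee

**Theorem 3.1.** *Let $\zeta\in(0,1/2)$. Suppose that $\varepsilon$-subgradients of $V$ of norm at most $L$ are available, where $\varepsilon=(\zeta/\bar L)^{c}$. Algorithm 1, with an abort rule, takes $O(d^{7/2}L\log^2(\bar L/\zeta))$ steps and queries only points of norm $(\bar L/\zeta)^{O(1)}$. Its output is within total variation $\zeta$ of the density proportional to $e^{-U}$.*

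For a convex body $\mathcal C$ and a temperature $\tau>0$, define
$$p_\theta(y)\propto\exp\Big(-\frac{\langle\theta,y\rangle+\|y\|^2/2}{\tau}\Big)\mathbf 1_{\mathcal C}(y).\tag{2}$$

**Corollary 3.2.** *Suppose that $o+\mathbb B(\rho/2\kappa)\subseteq\mathcal C\subseteq\mathbb B(\rho)$ for a known $o$ with $\|o\|\le\rho/2$. Suppose also that $\|\theta\|\le N$ and $2\sqrt{d\tau}\le\rho\le2N$. Put $\ell=N/\sqrt\tau$ and $\Lambda=\log(d\kappa\ell/\zeta)$. Then a point of $\mathcal C$ whose law is within total variation $\zeta$ of $p_\theta$ can be computed in $O(\kappa d^{7/2}\ell\Lambda^3)$ steps, storing $O(d)$ numbers. Each step uses $O(\Lambda)$ separation calls and $O(d\Lambda)$ operations.*

## 4 Optimal Regret via Two Samples

We scale the losses so that $G=1$, and restore $G$ in Theorem 4.3. The algorithm has an epoch length $N$ and a window length $D$ dividing $N$. Put
$$\bar T=T+N,\qquad \eta=\frac R{\sqrt{\bar T}},\qquad \tau=\frac N{d\log N},\qquad \rho=2\min\{N,\sqrt{\bar T}\}.$$
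We require, for sufficiently large $c_1$ and $c_2$,
$$D\ge c_1\kappa d^4\sqrt N\log^4\bar T,\qquad N\ge c_2\kappa^2d^2D\log^2N.\tag{3}$$
Both conditions can be met with $N=O(\kappa^6d^{12}\log^{12}(d\kappa T))$. They are compatible because the sampling cost grows like $\sqrt N$ and not like $N$.

### 4.1 Overview of Reduction

1. An *epoch* emulates $N$ rounds of gradient descent from a center $z\in\mathcal K$. It uses local coordinates $y=(w-z)/\eta$ on the body $\mathcal C=\eta^{-1}(\mathcal K-z)\cap\mathbb B(\rho)$.
2. Let $\theta$ be the sum of the gradients seen so far in the epoch. The benchmark is continuous exponential weights, whose potential is
$$F(\theta)=-\tau\log\int_{\mathcal C}e^{-(\langle\theta,y\rangle+\|y\|^2/2)/\tau}\,dy .$$
3. Each *window* of $D$ rounds starts with two independent samples $X,X'\sim p_\theta$. No further sample is needed during the window.
4. If the window's gradients change $p_\theta$ only slightly, an aggressive Hedge between $X$ and $X'$ matches the potential in expectation.
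5. If they change it substantially, the potential has slack of order $\tau$. This slack pays for a crude learner whose regret scales with $\kappa$.
6. At the end of the epoch, one more sample $Y\sim p_\theta$ gives the next center $z+\eta Y$.

Contracting $\mathbb B(r)$ toward $z$ by the factor $\eta\rho/2R\le1$ shows that $\mathcal C$ contains $o+\mathbb B(\rho/2\kappa)$, where $o=-\rho z/2R$. Hence (1) applies with $R_0=3\rho/2$ and gives $\|\tilde g\|\le4\kappa$. One call to the oracle for $\mathcal K$ implements a call for $\mathcal C$.

> **Algorithm 2 (one window).** Input: $X,X'\in\mathcal C$. For $t=1,\dots,D$:
>
> 1. Let $h_t=\sum_{s<t}g_s$. Let $m_t$ be the average of $X$ and $X'$ with weights proportional to $e^{-16\langle h_t,X\rangle/\tau}$ and $e^{-16\langle h_t,X'\rangle/\tau}$.
> 2. Let $e_t=(X-m_t)/\|X-X'\|$, with $e_t=0$ if $X=X'$.
> 3. Set $(a_t,\alpha_t)=-\frac1t\big(1-\sum_{s<t}\langle l_s,(a_s,\alpha_s)\rangle\big)\sum_{s<t}l_s\in\mathbb R^d\times\mathbb R$.
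> 4. Let $y_t$ be the gauge projection of $u_t=m_t+a_t+\alpha_te_t$, with $\varepsilon=1/(3\rho D)$.
> 5. Play $z+\eta y_t$, observe the gradient $g_t$, and set $l_t=(\tilde g_t,\langle\tilde g_t,e_t\rangle)/6\kappa$.

Step 1 is Hedge (Freund and Schapire, 1997). Step 3 is the coin-betting learner of Orabona and Pál (2016).

> **Algorithm 3 (full algorithm).** Split time into windows of length $D$.
>
> - In the first window, play the $O(\kappa R\sqrt D)$-regret algorithm of Mhammedi (2022).
> - Give the remaining windows alternately to two independent copies of the epoch scheme. Each copy starts at $z=0$ and sees only its own rounds.
> - While one copy runs Algorithm 2, the other prepares its next samples by Corollary 3.2, with $\zeta=\bar T^{-2}$ and one step per round. The first copy prepares during the first window.

A copy needs at most three samples between two of its windows. By the first condition in (3), they are ready in time.

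### 4.2 Guarantees of Reduction

The next two lemmas assume exact samples and an oblivious adversary. Expectations are conditional on the copy's state before it draws the samples in question.

**Lemma 4.1** (Key window bound). *Let $h=\sum_{t=1}^Dg_t$. If $X,X'\sim p_\theta$ are independent, then*
$$\mathbb E\sum_{t=1}^D\langle g_t,y_t\rangle\le\mathbb EF(\theta+h)-F(\theta)+cD(1+\beta\eta N^2).$$

The first error term is $O(1)$ per round, with no factor of $d$ or $\kappa$.

**Lemma 4.2** (Epoch bound). *Let $z$ and $z'$ be consecutive centers of a copy. For each fixed $w\in\mathcal K$,*
$$\mathbb E\sum_{t\in\text{epoch}}\big(f_t(w_t)-f_t(w)\big)\le\frac{\|z-w\|^2-\mathbb E\|z'-w\|^2}{2\eta}+c\eta N(1+\beta\eta N^2).$$

This is the familiar inequality for projected gradient descent, and it telescopes.

**Theorem 4.3** (Main guarantee). *Under Assumptions 2.1 and 2.2, Algorithm 3 always plays points of $\mathcal K$. Against every oblivious adversary,*
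$$\mathbb E\,\mathrm{Reg}_T\le c\,GR\sqrt T+c\,GR\sqrt N+c\,\beta R^2N^2,\qquad N=O\big(\kappa^6d^{12}\log^{12}(d\kappa T)\big).$$
*It stores $O(d)$ numbers. Each round uses one gradient, $O(\log(d\kappa T))$ separation calls and $O(d\log(d\kappa T))$ operations.*

The leading term is optimal even when projections are free (Abernethy et al., 2008).

### 4.3 Computational Cost and Additional Results

**Stochastic optimization.** Suppose the $f_t$ are i.i.d. with mean $f$. Online-to-batch conversion shows that the average iterate has expected error $O(GR/\sqrt T)+\mathrm{poly}(d,\kappa,\log T)(GR+\beta R^2)/T$, at the same cost per round.

**Role of smoothness.** Smoothness is used only to ensure that the gradients in a window are nearly independent of $X$ and $X'$. For linear losses they are exactly independent.

**Precision.** Theorem 4.3 counts real numbers, while Theorem 5.1 counts bits. We expect $O(\log(d\kappa T))$ bits per number to suffice for Algorithm 3, but we have not carried out a finite-precision analysis.

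## 5 A Quadratic Memory Lower Bound

An *$M$-bit algorithm* carries at most $M$ bits from one round to the next. It knows the round number and all problem parameters. It may use unlimited computation within a round and read a random string for free.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for all large $d$, all $\kappa\ge1$ and all $q\ge1$. Put*
$$B=\Big\lfloor \frac cq\min\Big\{\kappa^2,\frac d{\log d}\Big\}\Big\rfloor,$$
*and suppose that $1\le B\le T\le2^{cd}$. Consider any $cd^2$-bit algorithm making at most $q$ separation calls per round. There exist a set satisfying Assumption 2.1, a deterministic stateless oracle for it, and an anticipating adversary with $G$-Lipschitz linear losses such that*
$$\mathbb E\,\mathrm{Reg}_T\ge c\,GR\sqrt{BT}.$$
*If the algorithm is deterministic, the losses can be fixed in advance.*

### 5.1 The Hard Instance

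Let $n=d-1$, and write points as $(s,x)\in\mathbb R\times\mathbb R^n$. Put
$$m=\big\lfloor\min\{\kappa^2/(5\cdot2^{16})^2,\ n/\log n\}\big\rfloor,\qquad k=\lfloor n/4m\rfloor,\qquad p=mk\in[n/8,n/4].$$
Split the coordinates of $\mathbb R^p$ into $m$ groups of size $k$. Let $\mathcal Y$ be the union of $\frac12$-nets of the unit spheres of these groups. Then $|\mathcal Y|\le m5^k$, and $\max_{y\in\mathcal Y}\langle y,u\rangle\ge\|u\|/(2\sqrt m)$ for all $u\in\mathbb R^p$.

Let $A\in\mathbb R^{p\times n}$ have independent $N(0,1/n)$ entries, and define
$$\mathcal K_A=\big\{(s,x):\ |s|\le1,\ \|x\|\le1,\ \ s+2^{16}\sqrt m\,\langle y,Ax\rangle\le1\ \text{ for all }y\in\mathcal Y\big\}.$$
If $\|A\|\le2$, then $\mathbb B(\sqrt2/\kappa)\subseteq\mathcal K_A\subseteq\mathbb B(\sqrt2)$. Every feasible point satisfies
$$1-s\ge2^{15}\|Ax\|.\tag{4}$$
The oracle first checks $|s|\le1$ and $\|x\|\le1$. If both hold, it returns the first violated constraint indexed by $\mathcal Y$, if there is one.

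### 5.2 Projecting a Fresh Vector Is Slow

Call $v\ne0$ a *hit* for $\xi\in\mathbb R^n$ if
$$|\langle\xi,v\rangle|>\|v\|/4\qquad\text{and}\qquad\|Av\|<2^{-14}\|v\|.$$
A hit is a crude approximation to the projection of $\xi$ onto $\ker A$.

**Lemma 5.2.** *Let $c_0=2^{-19}$ and let $n$ be large. Fix at most $2^{c_0n^2}$ deterministic procedures. Each receives $\xi$, makes at most $c_0m$ oracle calls, and lists at most $n$ vectors. With probability at least $1-e^{-c_0n^2}$ over $A$, each procedure lists a hit with probability at most $1/10$ over $\xi\sim N(0,I/n)$.*

The procedures correspond to the possible memory states, so the lemma allows arbitrary preprocessing of $A$. Until the learner finds a hit, the adversary can keep pushing in nearly the same direction without letting the learner gain. A block of $B$ rounds then acts like one gradient of size $B$, and $T/B$ blocks produce regret $\sqrt{BT}$.

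## 6 Conclusion and Future Work

For smooth oblivious losses, a separation oracle supports the leading regret term, the memory and, up to logarithms, the time per round of projected gradient descent. For deterministic algorithms, the same regret requires quadratic memory.

Several questions remain. The additive term in Theorem 4.3 is surely far from optimal. Neither theorem settles nonsmooth oblivious losses, or adversaries that see past plays but not the current one. Theorem 5.1 also leaves open whether a deterministic linear-memory algorithm can achieve $\widetilde O(\sqrt{dT})$ when $\kappa\gg\sqrt d$.

## A Organization of the Appendix

Appendix B analyzes the sampler. Appendix C proves the regret bound, using only Corollary 3.2 from Appendix B. Appendix D proves the lower bound and is independent of both.

## B Sampler Analysis: Proof of Theorem 3.1

Let $\mathcal N$ be the Markov operator of the velocity perturbation $v\mapsto v'$. Its kernel depends only on the angle between $v$ and $v'$. It is therefore self-adjoint on $L^2(\nu)$, and $\mathbb Ev'=av$ for a scalar $a$. Since $\|v'-v\|\le2\delta\|\xi\|$,
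$$\mathbb E\|v'-v\|\le2\delta\sqrt d,\qquad 0\le1-a\le2\delta.\tag{5}$$

### B.1 Mixing with Exact Gradients

**Lemma B.1.** *Let $W$ be smooth and convex with $\|\nabla W\|\le L_0$. Suppose that $\pi\propto e^{-aW}$ has Poincaré constant at most $w^2$, and that $\delta\le\min\{1/4,1/(8dL_0w)\}$. Consider the process that moves along $\dot x=v$ and has two kinds of steps. At rate $\gamma=\sqrt d/w$, it redraws $v$. At rate $\lambda=L_0\sqrt d$, it reflects $v$ in $\nabla W^\perp$ with probability $\langle\nabla W,v\rangle_+/\lambda$ and then applies $\mathcal N$.*

*Then $\mu=\pi\otimes\nu$ is invariant, and the semigroup satisfies $\|P_tf\|\le2e^{-t/(774w\sqrt d)}\|f\|$ for every mean-zero $f\in L^2(\mu)$.*

**Proof.** Let $\Pi$ denote averaging over $v$, and let $\mathcal J$ be the operator of the random reflection. The generator is
$$\mathcal L=v\cdot\nabla_x+\lambda(\mathcal J\mathcal N-I)+\gamma(\Pi-I).$$
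Because $W$ is Lipschitz, free transport is a strongly continuous group on $L^2(\mu)$, and $\mathcal L$ is a bounded perturbation of its generator. Its adjoint is
$$\mathcal L^*=-v\cdot\nabla_x+a\,v\cdot\nabla W+\lambda(\mathcal N\mathcal J^*-I)+\gamma(\Pi-I),$$
where, with $\mathsf R$ denoting the reflection,
$$\lambda(\mathcal J^*-I)f=(v\cdot\nabla W)_-\,f\circ\mathsf R-(v\cdot\nabla W)_+\,f .$$
Thus $\mathcal L^*1=a\,v\cdot\nabla W-\mathcal N(v\cdot\nabla W)=0$, so $\mu$ is invariant. Similarly, $\mathcal L^*\psi=-v\cdot\nabla\psi$ for $\psi=\psi(x)\in H^1(\pi)$.

Let $f$ be mean-zero and in the domain of $\mathcal L$. Write $u=\Pi f$ and $f^\perp=f-u$. The process without redraws also preserves $\mu$, so its generator is dissipative. Hence
$$\langle f,\mathcal Lf\rangle\le-\gamma\|f^\perp\|^2.\tag{6}$$

*An auxiliary operator.* Let $\varphi$ be the mean-zero solution of $-\Delta\varphi+a\nabla W\cdot\nabla\varphi=u$. The Poincaré inequality gives $\|\nabla\varphi\|\le w\|u\|$. Bochner's identity and convexity give $\|\nabla^2\varphi\|\le\|u\|$, in the Frobenius norm (Bakry et al., 2014, Chapter 3). Since $a\ge1/2$, the equation then gives $\|\nabla W\cdot\nabla\varphi\|\le4\sqrt d\|u\|$. Define $\mathcal Af=v\cdot\nabla\varphi$, so that $\|\mathcal Af\|\le w\|u\|$.

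Put $\mathsf n=\nabla W/\|\nabla W\|$. Substituting into the formula for $\mathcal L^*$ gives
$$\mathcal L^*\mathcal Af=-v^\top\nabla^2\varphi\,v+2\,\mathcal N[(v\cdot\mathsf n)_-^2]\,\nabla W\cdot\nabla\varphi+(a-\mathcal N)[(v\cdot\nabla W)\mathcal Af]-\lambda(1-a)\mathcal Af-\gamma\mathcal Af.$$
Averaging over $v$ gives $\Pi\mathcal L^*\mathcal Af=u$.

We bound the five terms in $L^2(\mu)$. Fourth moments of linear forms under $\nu$ are at most Gaussian ones, and likewise for second moments of quadratic forms. So the first two terms have norms at most $\sqrt{d+2}\,\|u\|$ and $12\sqrt d\,\|u\|$. By (5), the third and fourth together have norm at most $8\delta dL_0w\|u\|\le\|u\|$. The last has norm at most $\sqrt d\,\|u\|$. With $K=16\sqrt d$, it follows that
$$\langle\mathcal Lf,\mathcal Af\rangle\ge\|u\|^2-K\|u\|\,\|f^\perp\|.\tag{7}$$

Next, let $j=\Pi(vf)$, so that $\|j\|\le\|f^\perp\|$ by Bessel's inequality. Let $\nabla\psi$ be the orthogonal projection of $j$ onto the gradient fields in $L^2(\pi)$. Then $\langle f,\mathcal Af'\rangle=\langle\psi,f'\rangle$ for every mean-zero $f'$. Therefore
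$$\langle f,\mathcal A\mathcal Lf\rangle=\langle\mathcal L^*\psi,f\rangle=-\langle\nabla\psi,j\rangle\ge-\|f^\perp\|^2.\tag{8}$$

*Decay.* Put $\epsilon=\gamma/(2+K^2)\ge1/(258w\sqrt d)$ and $H(f)=\frac12\|f\|^2-\epsilon\langle f,\mathcal Af\rangle$. Since $\epsilon w\le1/4$, the value $H(f)$ lies between $\frac14\|f\|^2$ and $\frac34\|f\|^2$. Along the semigroup, (6)–(8) give
$$\dot H\le-\gamma\|f^\perp\|^2-\tfrac\epsilon2\|u\|^2+\epsilon\big(1+\tfrac{K^2}2\big)\|f^\perp\|^2\le-\tfrac\epsilon2\|f\|^2\le-\tfrac{2\epsilon}3H.$$
Grönwall's inequality and density of the domain finish the proof. ∎

### B.2 Annealing and Inexact Subgradients (Proof of Theorem 3.1)

Assume $V(0)=0$. Let $\bar U$ be the convolution of $U$ with a smooth symmetric kernel supported in $\mathbb B(\varepsilon/\bar L)$. Then $\bar U$ is smooth, convex and $\bar L$-Lipschitz, and $U\le\bar U\le U+\varepsilon$. The vectors used by the algorithm are $2\varepsilon$-subgradients of $\bar U$. Let $\pi_b\propto e^{-ab\bar U}$. The *ideal process* uses $\nabla\bar U$ in place of these vectors.

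**Poincaré constants.** The minimizer $x_\star$ of $U$ has norm at most $L$. So $U$ is $1$-strongly convex within distance $\sqrt{2d}$ of $x_\star$, and convexity gives
$$\|x-x_\star\|\le\sqrt{2d}\,\big(1+(U(x)-U(x_\star))/d\big)\quad\text{for all }x.$$
By (F1) and $|\bar U-U|\le1$, we get $\mathbb E_{\pi_b}\|x-x_\star\|^2\le cd/b^2$. By (F4), the Poincaré constant of $\pi_b$ is at most $w^2$ if $c_4$ is large. If $c_3\ge8c_4$, Lemma B.1 applies to $W=b\bar U$ in every stage.

**Warm starts.** Let $b<b'$ be consecutive values, and let $Z$ be the partition function of $a(\bar U-\min\bar U)$. By (F1),
$$\Big\|\frac{d\pi_b}{d\pi_{b'}}\Big\|^2_{L^2(\pi_{b'})}=\frac{Z(2b-b')Z(b')}{Z(b)^2}\le\Big(1-\frac1{2d}\Big)^{-d}\le2.$$
For the first stage, note that
$$(4d-1)L\|x\|-\bar L^2/2\le\bar U(x)\le(4d+1)L\|x\|+1.$$
The initial density is therefore at most $e^{2}a^{-d}\big(\frac{4d+1}{4d-1}\big)^d=O(1)$ times $\pi_{b_0}$.

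Start a stage of the ideal process from the previous target, or from the initial law in the first stage. Its density with respect to $\pi_b\otimes\nu$ has $L^2$ norm $O(1)$ at all times. There are $J+1=O(d\log\bar L)$ stages. If $c_5$ is large, Lemma B.1 shows that the stage ends within total variation $\zeta/(8(J+1))$ of $\pi_b$.

**Subgradient errors.** For $\sigma=\sqrt\varepsilon/\bar L$ and the standard basis $(\mathbf e_i)$, put
$$\Delta_i(x)=\bar U(x+\sigma\mathbf e_i)+\bar U(x-\sigma\mathbf e_i)-2\bar U(x).$$
By convexity, every $2\varepsilon$-subgradient $g$ at $x$ satisfies $|g_i-\partial_i\bar U(x)|\le(\Delta_i(x)+2\varepsilon)/\sigma$. Every vector used by the algorithm is thus within
$$E(x)=\min\Big\{2\bar L,\ \sum_i\frac{\Delta_i(x)+2\varepsilon}\sigma\Big\}$$
of $\nabla\bar U(x)$. A change of variables gives
$$\mathbb E_{\pi_b}\Delta_i=\int\big(\bar U(x+\sigma\mathbf e_i)-\bar U(x)\big)\big(\pi_b(x)-\pi_b(x+\sigma\mathbf e_i)\big)dx\le\bar L\sigma(e^{\bar L\sigma}-1)\le2\varepsilon .$$
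Hence $\mathbb E_{\pi_b}E^2\le8d\bar L^2\sqrt\varepsilon$. By Cauchy–Schwarz, $\mathbb E\,E(x)/\bar L\le c\sqrt d\,\varepsilon^{1/4}$ at all times along the ideal stage.

Couple the actual and ideal processes with the same clocks. At a step taken from a common state, their reflection probabilities differ by at most $E/\bar L$. Both reflect with probability at most $\|\nabla\bar U\|/\bar L$, and the reflected velocities then differ by at most $2\sqrt d\,E/\|\nabla\bar U\|$. Gaussians with covariance $\delta^2I$ and means at distance $t$ are within total variation $t/2\delta$. So the two processes separate at this step with probability at most $(1+\sqrt d/\delta)E/\bar L$.

Each stage has $O(d^{3/2}\bar L\log(\bar L/\zeta))$ steps in expectation. Taking $\varepsilon=(\zeta/\bar L)^c$ with $c$ large makes the separation probability at most $\zeta/(8(J+1))$ per stage.

**Conclusion.** Total variation errors add over stages, so the output is within $\zeta/4$ of $\pi_1$. By (F1), $\pi_1$ is within $1-a^d+\varepsilon\le\zeta/4$ of the density proportional to $e^{-U}$.

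Abort if the initial point has norm above $8\bar L^2/\zeta$, or if the number of steps exceeds twice its mean. Markov's inequality and the Poisson tail bound show that this has probability at most $\zeta/4$. The bound on the number of steps follows. The speed is $\sqrt d$ and the total time is $(\bar L/\zeta)^{O(1)}$, which bounds the norms of the queries. ∎

### B.3 Restricting to the Body (Proof of Corollary 3.2)

Rescale space by $1/\sqrt\tau$ and keep the names $\mathcal C$ and $o$. The outer radius becomes $\varrho=\rho/\sqrt\tau\in[2\sqrt d,2\ell]$, so $d\le\ell\varrho/2$. Take
$$V(x)=\langle\theta/\sqrt\tau,x\rangle+17\ell\varrho\,S_{\mathcal C}(x).$$
This function is $L$-Lipschitz with $L=35\kappa\ell$, and Lemma 2.1 supplies the required subgradients. Conditioned on $\mathcal C$, the density proportional to $e^{-U}$ is exactly the rescaled $p_\theta$.

We show that $\mathcal C$ has mass at least $1/2$. On the ray $o+t(x_0-o)$ through a boundary point $x_0$, the radial density is proportional to $t^{d-1}e^{-U}$. Normalize it to equal $1$ at $t=1$. On $\mathcal C$, the unpenalized potential has gradient norm at most $3\ell$, and $\|x_0-o\|\le3\varrho/2$. At $t=1+s$, convexity bounds the radial density above by $e^{-12\ell\varrho s}$. At $t=1-s$ with $s\le1/2$, it is at least $e^{-6\ell\varrho s}$. So the mass outside is at most $1/(12\ell\varrho)$, and the mass inside is at least that.

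Run the sampler $k=\lceil\log_2(2/\zeta)\rceil$ times with accuracy $\zeta/2k$. Return the first output that lies in $\mathcal C$, or $o$ if there is none. The total variation error is at most $2^{-k}+\zeta/2\le\zeta$. ∎

## C OCO Analysis: Proof of Theorem 4.3

### C.1 Regret in a Window (Proof of Lemma 4.1)

**Pathwise bounds.** We have $\|l_t\|\le1$. Orabona and Pál (2016, Corollary 5) show that the iterates in step 3 of Algorithm 2 satisfy, for every $v\in\mathbb R^{d+1}$,
$$\sum_{t=1}^D\langle l_t,(a_t,\alpha_t)-v\rangle\le1+\|v\|\sqrt{D\log(1+24D^2\|v\|^2)}.$$
Combine this with (1), first for $v=0$ and then for $v=(u-X,\|X-X'\|)$. Since $m_t+(u-X)+\|X-X'\|e_t=u$, we obtain, for every $u\in\mathcal C$,
$$\sum_t\langle g_t,y_t-m_t\rangle\le7\kappa,\tag{9}$$
$$\sum_t\langle g_t,y_t-u\rangle\le7\kappa+c\kappa\big(\|u-X\|+\|X-X'\|\big)\sqrt{D\log N}.\tag{10}$$
The usual analysis of Hedge, through Hoeffding's lemma, gives
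$$\sum_t\langle g_t,m_t\rangle\le\Phi(h)+\frac2\tau\sum_t\langle g_t,X-X'\rangle^2,\tag{11}$$
where
$$\Phi(h)=\Big\langle h,\frac{X+X'}2\Big\rangle-\frac\tau{16}\log\cosh\frac{8\langle h,X-X'\rangle}\tau.$$
The gradients of $\Phi$ and $F$ lie in $\mathcal C$, so both functions are $\rho$-Lipschitz.

**Freezing the gradients.** Let $\bar g_t=\nabla f_t(z)$ and $\bar h=\sum_t\bar g_t$. By obliviousness, these are fixed before $X$ and $X'$ are drawn. We have $\|g_t-\bar g_t\|\le\chi:=\min\{2,2\beta\eta N\}$. Replacing $h$ by $\bar h$ in $\Phi(h)$, $F(\theta+h)$ or $\langle h,u\rangle$ costs at most $\rho D\chi\le4\beta\eta N^2D$.

By (F2), $\mathrm{Cov}(p_\theta)\preceq\tau I$. So the last term in (11) has expectation at most
$$8D+8dD\chi^2\le cD(1+\beta\eta N^2).$$
Also $\kappa\le D$. All these terms fit within the error allowed by the lemma.

Let $\bar y$ be the mean of $p_\theta$, and put
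$$\mathsf Z=-\langle\bar h,X-\bar y\rangle/\tau,\qquad \mathsf W=\langle\bar h,X-X'\rangle/\tau,\qquad s^2=\mathbb E\mathsf Z^2 .$$
The variable $\mathsf W$ is symmetric and log-concave, with variance $2s^2$. By (F3) and Jensen's inequality,
$$\mathbb E\mathsf Z^4\le\mathbb E\mathsf W^4\le24s^4,\qquad \mathbb Ee^{\lambda\mathsf Z}\le\mathbb Ee^{\lambda\mathsf W}\le\frac1{1-\lambda^2s^2}\quad\text{for }|\lambda|s<1.\tag{12}$$

**Case $s\le1/16$.** By (12),
$$F(\theta+\bar h)-F(\theta)=\langle\bar h,\bar y\rangle-\tau\log\mathbb Ee^{\mathsf Z}\ge\langle\bar h,\bar y\rangle-2\tau s^2.$$
The inequality $\log\cosh x\ge x^2/2-x^4/12$ gives
$$\mathbb E\log\cosh(8\mathsf W)\ge64s^2-8192s^4\ge32s^2.$$
Therefore $\mathbb E\Phi(\bar h)\le\langle\bar h,\bar y\rangle-2\tau s^2\le F(\theta+\bar h)-F(\theta)$. The lemma follows from (9) and (11).

**Case $s>1/16$.** Let $q=p_{\theta+\bar h}$, let $u\in\mathcal C$ be its mean, and let $\mathsf K=\mathrm{KL}(q\,\|\,p_\theta)$. Then
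$$F(\theta+\bar h)-F(\theta)=\langle\bar h,u\rangle+\tau\mathsf K.\tag{13}$$

We first show that $\mathsf K\ge2^{-12}$. Put $\hat{\mathsf Z}=\mathsf Z/s$. The measure $q$ is the tilt of $p_\theta$ by $e^{s\hat{\mathsf Z}}$, and the tilted mean of $\hat{\mathsf Z}$ increases with the tilt. By (12), $\mathbb E|\hat{\mathsf Z}|^3\le5$. With $\lambda=1/16$,
$$\mathbb E_q\hat{\mathsf Z}\ge\frac{\mathbb E[\hat{\mathsf Z}(e^{\lambda\hat{\mathsf Z}}-1)]}{\mathbb Ee^{\lambda\hat{\mathsf Z}}}\ge\Big(\lambda-\frac52\lambda^2\Big)(1-\lambda^2)\ge\frac1{20}.$$
The variational formula for relative entropy, applied to $\hat{\mathsf Z}/80$, gives $\mathsf K\ge\frac1{1600}-\frac2{6400}\ge2^{-12}$.

Every linear tilt of $p_\theta$ has covariance at most $\tau I$. Hence $\log\mathbb Ee^{\langle v,X-\bar y\rangle}\le\tau\|v\|^2/2$ for all $v$, and the variational formula gives $\|u-\bar y\|^2\le2\tau\mathsf K$. Together with $\mathsf K\ge2^{-12}$, this yields
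$$\mathbb E\big(\|u-X\|+\|X-X'\|\big)\le\sqrt{2\tau\mathsf K}+3\sqrt{d\tau}\le c\sqrt{d\tau}\,\mathsf K.$$
The second condition in (3) says that $\tau\ge c_2\kappa^2dD\log N$. So the last term of (10) has expectation at most $\tau\mathsf K$. The lemma follows from (13). ∎

### C.2 Regret in an Epoch (Proof of Lemma 4.2)

Let $\theta$ now be the sum of all gradients in the epoch, so $\|\theta\|\le N$. Summing Lemma 4.1 over the windows gives
$$\mathbb E\sum_t\langle g_t,y_t\rangle\le\mathbb EF(\theta)-F(0)+cN(1+\beta\eta N^2).\tag{14}$$

**From the potential to the minimum.** Put $Q(y)=\langle\theta,y\rangle+\|y\|^2/2$, which is $3N$-Lipschitz on $\mathcal C$. Contract the inner ball of $\mathcal C$ toward the minimizer of $Q$ by the factor $N^{-2}$. This gives a ball in $\mathcal C$ of radius $\rho/(2\kappa N^2)$ on which $Q\le\min_{\mathcal C}Q+12$. Also $F(0)\ge-\tau\log\mathrm{vol}\,\mathbb B(\rho)$. Hence, for every $Y\in\mathcal C$,
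$$F(\theta)-F(0)\le Q(Y)+12+\tau d\log(2\kappa N^2)\le Q(Y)+12+3N.\tag{15}$$

**The next center.** Let $\tilde{\mathcal K}=\eta^{-1}(\mathcal K-z)$ and $u=(w-z)/\eta\in\tilde{\mathcal K}$. We have the identity
$$Q(Y)-\langle\theta,u\rangle=\langle\nabla Q(Y),Y-u\rangle+\tfrac12\|u\|^2-\tfrac12\|u-Y\|^2.\tag{16}$$
Let $\tilde p\propto e^{-Q/\tau}$ on $\tilde{\mathcal K}$. For $\lambda\in(0,1]$, convexity of $\tilde{\mathcal K}$ gives
$$\lambda^d\int_{\tilde{\mathcal K}}e^{-Q(u+\lambda(y-u))/\tau}dy\le\int_{\tilde{\mathcal K}}e^{-Q/\tau}.$$
Differentiating at $\lambda=1$ shows that $\mathbb E_{\tilde p}\langle\nabla Q(Y),Y-u\rangle\le\tau d\le N$.

If $\rho=2\sqrt{\bar T}$, then $p_\theta=\tilde p$. Otherwise $\rho=2N$, and $p_\theta$ is $\tilde p$ conditioned on $\mathbb B(2N)$. The mode of $\tilde p$ is the projection of $-\theta$ onto $\tilde{\mathcal K}\ni0$, so it has norm at most $N$. By strong convexity and (F1),
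$$\tilde p(\|Y\|>2N)\le2^de^{-N^2/4\tau}\le1/\bar T.$$
In this case $|\langle\nabla Q(y),y-u\rangle|\le6\bar T$ on $\tilde{\mathcal K}$. So in both cases,
$$\mathbb E_{p_\theta}\langle\nabla Q(Y),Y-u\rangle\le N+12.$$

Combine this with (14)–(16) and multiply by $\eta$. The lemma follows from $z'=z+\eta Y$ and $f_t(w_t)-f_t(w)\le\eta\langle g_t,y_t-u\rangle$. ∎

### C.3 Main Regret Bound (Proof of Theorem 4.3)

First suppose that all samples are exact. Complete each copy's last epoch with zero losses. The two copies together have at most $2\bar T/N$ epochs. The best point in hindsight is deterministic, so Lemma 4.2 applies to it and telescopes. The first window contributes $O(\kappa R\sqrt D)=O(R\sqrt N)$. Hence
$$\mathbb E\,\mathrm{Reg}_T\le\frac{R^2}\eta+c\eta\bar T(1+\beta\eta N^2)+cR\sqrt N\le cR\sqrt{T+N}+c\beta R^2N^2.$$

The algorithm draws at most $3\bar T$ samples, each with total variation error $\bar T^{-2}$. The actual and exact runs can therefore be coupled to agree with probability at least $1-3/\bar T$. Since $|\mathrm{Reg}_T|\le2RT$, the expectation changes by at most $12R$. Rescaling the losses restores $G$.

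**Computational cost.** Samples and gauge projections always lie in $\mathcal C$, so every play is feasible. Each copy stores a constant number of vectors. With $\ell=\sqrt{dN\log N}$, Corollary 3.2 uses $O(\kappa d^4\sqrt N\log^4\bar T)$ steps per sample, as (3) requires.

It remains to bound the cost of the gauge projections. By (1) with comparator $m_s$,
$$1-\sum_{s<t}\langle l_s,(a_s,\alpha_s)\rangle\le2+2\rho D.$$
The left side is positive, since it starts at $1$ and each round multiplies it by a positive factor. Thus $\|u_t\|=N^{O(1)}$, and Lemma 2.1 uses $O(\log N)$ calls. Finally, $\log\bar T=O(\log(d\kappa T))$. ∎

## D Lower Bound Analysis: Proof of Theorem 5.1

### D.1 Hardness of Finding a Hit (Proof of Lemma 5.2)

Pad each procedure to make exactly $\lfloor c_0m\rfloor$ calls. The *transcript* of a run records, for each call, the element $y\in\mathcal Y$ whose constraint was returned, or a blank otherwise. A blank answer is determined by the query alone. An answer labelled $y$ is determined by $A^\top y$.

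A *type* consists of a transcript and a position in the output list. Since $m\le n/\log n$ and $mk\le n/4$, the number of types is at most $n(1+m5^k)^{c_0m}\le e^{4c_0n}$.

Call $A$ *bad* if some procedure lists a hit with probability above $1/10$. In that case, some procedure and some type satisfy the following with probability at least $e^{-5c_0n}$ over $\xi$: the run has that transcript, and it lists a hit in that position.

Draw independent $\xi_1,\dots,\xi_n\sim N(0,I/n)$, and let $\Xi$ be the matrix with these columns. For a procedure and a type, let $\mathcal E$ be the event that the above happens for all $n$ vectors. Then
$$\Pr(A\text{ is bad})\,e^{-5c_0n^2}\le2^{c_0n^2}e^{4c_0n}\max\Pr(\mathcal E),\tag{17}$$
where the maximum is over procedures and types.

Fix a procedure and a type. Let $W\subseteq\mathbb R^p$ be the span of the labels in the transcript, and let $P_W$ be the projection onto it. Run the procedure on each $\xi_j$ with the answers that the transcript prescribes. Take the vector in the prescribed position, normalize it, and choose its sign so that its inner product with $\xi_j$ is nonnegative. If this fails to define a unit vector, use a fixed one.

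These vectors form the columns of a matrix $H$ with $\|H\|_F^2=n$. The matrix $H$ depends only on $\Xi$ and $P_WA$. On $\mathcal E$, the prescribed runs are the true runs, so
$$\langle H,\Xi\rangle\ge n/4,\qquad\|AH\|_F^2\le2^{-28}n .$$
We distinguish two cases according to the nuclear norm $\|H\|_*$.

**Small nuclear norm.** Let
$$\Psi(\Xi)=\sup\{\langle H',\Xi\rangle:\|H'\|_F\le\sqrt n,\ \|H'\|_*\le n/16\}.$$
Since $\mathbb E\|\Xi\|\le2$, we have $\mathbb E\Psi\le n/8$. Also, $\Psi$ is a $1$-Lipschitz function of the standard Gaussian matrix $\sqrt n\,\Xi$. By Gaussian concentration,
$$\Pr(\mathcal E,\ \|H\|_*\le n/16)\le\Pr(\Psi\ge n/4)\le e^{-n^2/128}.$$

**Large nuclear norm.** Suppose that $\|H\|_*>n/16$. Singular values below $1/32$ contribute at most $n/32$. By Cauchy–Schwarz, at least $n/1024$ singular values are then at least $1/32$.

The matrix $(I-P_W)A$ is independent of $H$, and $\dim W^\perp\ge n/16$. Conditionally on $H$, the quantity $\|AH\|_F^2$ therefore dominates $\chi^2_\mu/(1024n)$ for some $\mu\ge2^{-14}n^2$. The event $\mathcal E$ forces $\chi^2_\mu\le\mu/16$, which has probability at most $e^{-\mu/2}$.

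Together, the two cases give $\Pr(\mathcal E)\le2e^{-2^{-15}n^2}$. Substituting into (17) proves the lemma. ∎

### D.2 The Adversary (Proof of Theorem 5.1)

By scaling, take $R=\sqrt2$ and $G=\sqrt5$. Choose $c$ small enough that $Bq\le c_0m$. Condition on $\|A\|\le2$, which has probability at least $1-e^{-n/8}$. Let $P$ be the projection onto $\ker A$. The losses are
$$f_t(s,x)=-s+\langle g_t,x\rangle,\qquad\|g_t\|\le2.$$
Split time into $\lfloor T/B\rfloor$ blocks of length $B$, and set $g_t=0$ in any remaining rounds. Put $\omega=2^{-24}T^{-3}$.

**One block.** Let $\theta$ be the sum of all earlier vectors $g_t$. From a fixed $\omega$-net of the unit sphere, choose $e$ within distance $\omega$ of $P\theta/\|P\theta\|$. Take $e=0$ if $P\theta=0$. Draw $\xi\sim N(0,I/n)$ and put $\xi'=\xi-\langle\xi,e\rangle e$. If $\|\xi\|>2$, use $g_t=0$ throughout the block. Otherwise, when the learner plays $(s_t,x_t)$, put $v_t=x_t-\langle x_t,e\rangle e$ and respond as follows.

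1. If $|\langle\xi,v_t\rangle|\le\|v_t\|/4$, let $g_t$ be the projection of $\xi'$ onto $v_t^\perp$.
2. Otherwise, if $v_t$ is not a hit for $\xi$, let $g_t=\xi'$.
3. Otherwise, declare the block *spoiled* and use $g_t=0$ for the rest of it.

In every case $g_t\perp e$. In cases 1 and 2, $\|g_t-\xi'\|\le1/4$.

**The learner gains nothing.** Outside case 2, $\langle g_t,x_t\rangle=0$. In case 2, we use $\|Ae\|\le2\omega$ and (4) to get
$$\langle g_t,x_t\rangle\ge-2\|v_t\|\ge-2^{15}\|Av_t\|\ge-(1-s_t)-2^{16}\omega .$$
So the learner loses at least $-1-2^{16}\omega$ in every round. Let $\theta_T=\sum_tg_t$. Every point $(1,x)$ with $x\in\ker A$ and $\|x\|\le1$ is feasible. Therefore
$$\mathrm{Reg}_T\ge\|P\theta_T\|-2^{-8}.\tag{18}$$

**Few blocks are spoiled.** Fix the algorithm's random string. Consider the triple consisting of the block number, the memory state at the start of the block, and $e$. The number of such triples is at most
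$$T\cdot2^{cd^2}\cdot\big(1+(3/\omega)^n\big)\le2^{c_0n^2},$$
provided that $c$ is small and $d$ is large.

Each triple defines a procedure as in Lemma 5.2. Given $\xi$, it simulates the algorithm through the block. It uses response 1 when that response applies, and $g_t=\xi'$ otherwise, and it lists the vectors $v_t$. This simulation needs $A$ only through oracle calls, and it agrees with the real game up to the first hit.

By Lemma 5.2, with probability $1-o(1)$ over $A$, every block is spoiled with conditional probability at most $1/10$, whatever the history. Fix such an $A$.

**The comparator gains.** Since $\dim\ker A\ge3n/4$, we have $\|\xi\|\le2$ and $\|P\xi'\|\ge1/2$ with probability at least $9/10$. Call a block *productive* if this holds and the block is not spoiled. Each block is productive with conditional probability at least $4/5$.

Let $h$ be the sum of the vectors $g_t$ in a block. If the block is productive, then $\|Ph\|\ge B/4$. In every block $h\perp e$, so $|\langle P\theta,h\rangle|\le4T^2\omega$. Hence
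$$\|P(\theta+h)\|^2\ge\|P\theta\|^2+\|Ph\|^2-8T^2\omega.$$
By Markov's inequality, at least half the blocks are productive with probability at least $3/5$. On that event,
$$\|P\theta_T\|^2\ge BT/64-2^{-21}\ge BT/200.$$

With (18), the expected regret over $A$ and the adversary's coins is at least $\sqrt{BT}/30$. This holds for every value of the algorithm's random string. Averaging over that string yields a single matrix $A$ for which the same bound holds. For a deterministic algorithm, we may also fix the adversary's coins, which determines the whole loss sequence in advance. ∎
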